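\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}[1]{\|#1\|}
\newcommand{\ps}[1]{\mathsf{#1}}

\title{Filtered Belief Revision beyond the Basic AGM Postulates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonanno [Credible information, allowable information and belief revision, \emph{TARK}, 2019] characterized the generalized choice structures that agree, under every interpretation, with a basic AGM revision function filtered by a division of information into credible, allowable and rejected items. We extend this characterization to eleven systems of postulates: the nine obtained by adding any selection of the two supplementary postulates and their cumulative weakenings, the loop-cumulative system, and the disjunctive system. The language has a countably infinite set of atoms; the set of states and the family of events are arbitrary. We determine which of the eleven systems can be tested on a bounded number of events at a time, and we show that ten can be tested in polynomial time on finite structures. For the six cumulative systems we also determine when credibility can be made to respect the revised beliefs. Finally, we characterize the finite structures that are consistent with revision based on a partial order. In that case rationalizability does not imply consistency, and deciding consistency is $\Pi^p_2$-complete.
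\end{abstract}

\section{Introduction}

In \cite{Bon19} Bonanno asked when the belief changes of an agent who does not accept everything she is told can be explained by the AGM theory of revision \cite{AGM85}. The agent revises by \emph{credible} information, stops ruling out \emph{allowable} information, and ignores \emph{rejected} information. Let $K$ be her initial belief set, $B^*_K$ a revision function, and $\Phi_C,\Phi_A,\Phi_R$ the formulas of the three kinds. Her new beliefs are
\begin{equation}\label{filter}
B^\circ_K(\phi)=
\begin{cases}
B^*_K(\phi)&\text{if }\phi\in\Phi_C,\\
K\cap B^*_K(\phi)&\text{if }\phi\in\Phi_A,\\
K&\text{if }\phi\in\Phi_R.
\end{cases}
\end{equation}
We call $B^\circ_K$ the \emph{filtering} of $B^*_K$.

On the semantic side the agent is described by a \emph{generalized choice structure} (GCS), a variant of the revealed-preference structures that were linked to AGM revision in \cite{Bon09}. A GCS lists some events, labels each with one of the three kinds, and specifies the states that the agent considers possible after receiving it. Interpreting the language in a GCS gives a partial revision function. The main result of \cite{Bon19} (Proposition 2 there) says that this function extends, in every model, to the filtering of a basic AGM function if and only if the GCS has a property that we shall call \emph{regularity}. Regularity is checked one event at a time. It does not relate the responses to two different surprises, which is the task of the supplementary postulates.

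The journal version \cite{Bon22} treats all eight AGM postulates together. It relates them to rationalizability by a plausibility order and reads the three kinds of information as degrees of implausibility. Operators defined on \emph{all} inputs have been axiomatized by Garapa \cite{Gar22}, given a sphere semantics by Garapa, Ferm\'e and Reis \cite{GFR23}, and placed in an abstract setting by Grimaldi, Martinez and Rodriguez \cite{GMR26}. Booth and Varzinczak \cite{BV26} connect credibility-limited revision with interval orders and biorders. Such representation theorems do not by themselves say which partial data can be extended.

In this paper we solve the consistency problem for systems that lie between the basic and the full theory.
\begin{enumerate}
\item For eleven systems we give explicit necessary and sufficient conditions for consistency of an arbitrary GCS, over a countably infinite set of atoms (Proposition~\ref{P:main}). The systems include each supplementary postulate on its own, as well as the counterparts of cumulative, loop-cumulative, preferential, disjunctive and rational consequence \cite{KLM90,Fre93}. The result of \cite{Bon19} is the case in which no postulate is added. The same conditions settle the extension problem for a single partial revision function (Proposition~\ref{P:syn}).
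\item For the six cumulative systems, one further condition on pairs of events determines whether credibility can be made to respect the revised beliefs (Proposition~\ref{P:graded}).
\item Exactly five of the eleven systems can be tested on a bounded number of events at a time. Ten can be tested in polynomial time on finite structures (Proposition~\ref{P:sharp}).
\item For revision based on a partial order we characterize the consistent finite structures and prove that recognizing them is $\Pi^p_2$-complete (Proposition~\ref{P:order}).
\end{enumerate}

Several ingredients are due to others. The correspondence between postulates and properties of total choice functions is standard; see Rott \cite{Rot01}. The condition for the full theory is the congruence axiom of Richter \cite{Ric66} and Hansson \cite{Han68}, whose use in belief revision is known \cite{Bon09,Bon22}; see also \cite{MLD15}. The condition and the finite construction for the seventh postulate alone come from the lifting theorem of Cantone, Giarlotta and Watson \cite[Theorem 1]{CGW17}. The preferential case adapts an elimination argument from the logic of conditionals \cite{Ada75,GP91}, and the disjunctive condition is akin to Fishburn's condition for interval orders \cite{Fis75}. To our knowledge, none of the nine intermediate systems has been characterized before for a GCS, and Proposition~\ref{P:order} is new. All proofs are in the Appendix.

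\section{The syntactic approach}

Let $\Phi$ be the propositional language over a countably infinite set of atoms, and write $[\Delta]^{PL}$ for the deductive closure of $\Delta\subseteq\Phi$. Let $W$ be the set of \emph{worlds}, that is, truth assignments. We write $\Mod(\Delta)$ and $\Mod(\phi)$ for the sets of worlds satisfying $\Delta$ and $\phi$. If $Y$ is a set of worlds, or of states carrying a valuation, $\Th(Y)$ is the set of formulas true throughout $Y$.

Let $K$ be consistent and deductively closed. A function $B:\Phi\to2^\Phi$ is a \emph{basic AGM function based on $K$} if, for all $\phi$ and $\psi$:
\begin{center}
\begin{tabular}{ll}
(AGM1) & $B(\phi)$ is deductively closed;\\
(AGM2) & $\phi\in B(\phi)$;\\
(AGM3) & $B(\phi)\subseteq[K\cup\{\phi\}]^{PL}$;\\
(AGM4) & if $\neg\phi\notin K$ then $[K\cup\{\phi\}]^{PL}\subseteq B(\phi)$;\\
(AGM5) & $B(\phi)=\Phi$ exactly when $\phi$ is a contradiction;\\
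(AGM6) & if $\phi$ and $\psi$ are equivalent then $B(\phi)=B(\psi)$.
\end{tabular}
\end{center}
We consider the following further postulates. Here and below, the indices of a cycle are read modulo its length.
\begin{center}
\begin{tabular}{ll}
$\ps7$ & $B(\phi\wedge\psi)\subseteq[B(\phi)\cup\{\psi\}]^{PL}$;\\
$\ps8$ & if $\neg\psi\notin B(\phi)$ then $[B(\phi)\cup\{\psi\}]^{PL}\subseteq B(\phi\wedge\psi)$;\\
$\ps{7c}$ & if $\psi\in B(\phi)$ then $B(\phi\wedge\psi)\subseteq B(\phi)$;\\
$\ps{8c}$ & if $\psi\in B(\phi)$ then $B(\phi)\subseteq B(\phi\wedge\psi)$;\\
$\ps{8d}$ & $B(\phi\vee\psi)\subseteq B(\phi)\cup B(\psi)$;\\
$\ps L$ & if $\phi_{i+1}\in B(\phi_i)$ along a cycle $\phi_1,\dots,\phi_n$, then all the $B(\phi_i)$ coincide.
\end{tabular}
\end{center}
The first two are the supplementary AGM postulates, and $\ps{7c}$ and $\ps{8c}$ are their cumulative weakenings. Postulate $\ps{8d}$ is disjunctive rationality and $\ps L$ is the loop rule.

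\begin{definition}
A \emph{system} is one of the following eleven sets: the nine that contain at most one of $\ps{7c},\ps7$, at most one of $\ps{8c},\ps8$, and nothing else; the set $\{\ps L\}$; and the set $\{\ps7,\ps{8d}\}$. A \emph{$\Sigma$-function} is a basic AGM function that satisfies the postulates in $\Sigma$. The \emph{cumulative} systems are the six that imply both $\ps{7c}$ and $\ps{8c}$:
\[
\{\ps{7c},\ps{8c}\},\quad\{\ps L\},\quad\{\ps{7c},\ps8\},\quad\{\ps7,\ps{8c}\},\quad\{\ps7,\ps{8d}\},\quad\{\ps7,\ps8\}.
\]
\end{definition}
Since $\ps7$ implies $\ps{7c}$ and $\ps8$ implies $\ps{8c}$, the first nine systems exhaust the combinations of these four postulates.

A \emph{credibility partition} \cite{Bon19} divides $\Phi$ into three sets $\Phi_C,\Phi_A,\Phi_R$, each closed under logical equivalence, with the tautologies in $\Phi_C$ and the contradictions in $\Phi_R$. The next definition lets us state the syntactic and the semantic results in the same terms.

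\begin{definition}
A \emph{record} on a set $X$ consists of a non-empty set $Z\subseteq X$, three disjoint families $\E_C,\E_A,\E_R$ of subsets of $X$ with union $\E$, and a function $f:\E\to2^X$. For $E\in\E_C\cup\E_A$ put
\[
g(E)=f(E)\cap E,\qquad r(E)=E\setminus g(E).
\]
The record is \emph{regular} if
\begin{enumerate}
\item $f(E)=Z$ for $E\in\E_R$, \ $f(E)=g(E)$ for $E\in\E_C$, \ and $f(E)=Z\cup g(E)$ for $E\in\E_A$;
\item for $E\in\E_C\cup\E_A$, the set $g(E)$ is non-empty, and it equals $E\cap Z$ whenever $E\cap Z\neq\varnothing$.
\end{enumerate}
The \emph{core} of a regular record is the pair $(\D,g)$, where $\D=\{E\in\E_C\cup\E_A:E\cap Z=\varnothing\}$.
\end{definition}

Thus $Z$ represents the initial beliefs, and the core consists of the surprises that are not rejected. The conditions below make sense for any family $\D$ of sets and any $g$ with $\varnothing\neq g(E)\subseteq E$ for all $E\in\D$. For a finite $\cS\subseteq\D$ let
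\[
r(\cS)=\bigcup_{E\in\cS}r(E),\qquad T(\cS)=\Big(\bigcup\cS\Big)\setminus r(\cS).
\]
So $T(\cS)$ contains the states that occur in $\cS$ and are never passed over in $\cS$. The \emph{linked pairs} form the smallest set of pairs that contains $(g(E),E)$ for every $E\in\D$ and obeys the following rule: if $(I,J)$ and $(I',J')$ are linked and $I\cup I'\subseteq J\cap J'$, then $(I\cap I',J\cap J')$ is linked.

\begin{definition}\label{D:Gamma}
The condition $\Gamma(\Sigma)$ on $(\D,g)$ is given by the following table. It is required for all $E,F\in\D$, all cycles $E_1,\dots,E_n$ in $\D$, and all finite non-empty $\cS\subseteq\D$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{0.78\textwidth}}
$\Sigma$&$\Gamma(\Sigma)$\\\hline
$\varnothing$&No condition.\\
$\ps{7c}$&If $g(E)\subseteq F\subseteq E$ then $g(E)\subseteq g(F)$.\\
$\ps{8c}$&For every linked pair $(I,J)$: $I\neq\varnothing$, and if $I\subseteq E\subseteq J$ then $g(E)\subseteq I$.\\
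$\ps{7c},\ps{8c}$&If $g(E)\subseteq F$ and $g(F)\subseteq E$ then $g(E)=g(F)$.\\
$\ps L$&If $g(E_i)\subseteq E_{i+1}$ for all $i$, then all the $g(E_i)$ coincide.\\
$\ps8$&(i) $g(E)\cap r(F)=\varnothing$ or $g(F)\cap r(E)=\varnothing$;\newline (ii) if $F\subseteq E$ and $g(E)\cap F\neq\varnothing$ then $g(F)\subseteq g(E)$.\\
$\ps{7c},\ps8$&Clause (i) above, and\newline (iii) if $g(F)\subseteq E$ and $g(E)\cap F\neq\varnothing$ then $g(F)\subseteq g(E)$.\\
$\ps7$&$T(\cS)\neq\varnothing$, and if $F\subseteq E$ then $r(F)\subseteq r(E)$.\\
$\ps7,\ps{8c}$&If $E\in\cS$ and $T(\cS)\subseteq E$ then $T(\cS)=g(E)$.\\
$\ps7,\ps{8d}$&$T(\cS)\not\subseteq\bigcup\{E\in\cS:g(E)\not\subseteq T(\cS)\}$.\\
$\ps7,\ps8$&If $g(E_i)\cap E_{i+1}\neq\varnothing$ for all $i$, then $g(E_i)\cap E_{i+1}\subseteq g(E_{i+1})$ for all $i$.
\end{tabular}
\end{center}
\end{definition}

Fix $K$ and a credibility partition, and let $\Psi\subseteq\Phi$. Suppose that $B_{K,\Psi}:\Psi\to2^\Phi$ has deductively closed values and takes the same value on equivalent formulas, as any restriction of a filtering of a basic AGM function does. Its \emph{record} on $W$ is given by
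\[
Z=\Mod(K),\qquad\E_j=\{\Mod(\phi):\phi\in\Psi\cap\Phi_j\}\ \ (j=C,A,R),\qquad f(\Mod(\phi))=\Mod(B_{K,\Psi}(\phi)).
\]

\begin{proposition}\label{P:syn}
Let $\Sigma$ be a system and let $B_{K,\Psi}$ be as above. Then the following are equivalent:
\begin{itemize}
\item[(A)] $B_{K,\Psi}$ is the restriction to $\Psi$ of the filtering of a $\Sigma$-function based on $K$;
\item[(B)] the record of $B_{K,\Psi}$ is regular and its core satisfies $\Gamma(\Sigma)$.
\end{itemize}
\end{proposition}
For $\Psi=\Phi$ and $\Sigma=\varnothing$ this is Proposition 1 of \cite{Bon19}, restated in terms of worlds.

\section{Generalized choice structures}

The following notions are those of \cite{Bon19}, with an arbitrary system in place of the basic postulates.

\begin{definition}
A \emph{GCS} is a record on a set $\Omega$ such that $\Omega\in\E_C$, $\varnothing\in\E_R$, $Z=f(\Omega)$, and
\[
\varnothing\neq f(E)\subseteq E\ \text{ for }E\in\E_C,\qquad f(E)\cap E\neq\varnothing\ \text{ for }E\in\E_A,\qquad f(E)=Z\ \text{ for }E\in\E_R.
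\]
A \emph{valuation} assigns a subset of $\Omega$ to each atom, and so a truth set $\tr\phi$ to each formula. A \emph{model} consists of a valuation and a credibility partition such that $\tr\phi\in\E_j$ implies $\phi\in\Phi_j$, for $j=C,A,R$. It determines
\[
K=\Th(Z),\qquad\Psi=\{\phi:\tr\phi\in\E\},\qquad B_{K,\Psi}(\phi)=\Th(f(\tr\phi)).
\]
The GCS is \emph{$\Sigma$-consistent} if, in every model, $B_{K,\Psi}$ is the restriction of the filtering of a $\Sigma$-function based on $K$.
\end{definition}

Every valuation belongs to some model: put $\Phi_j=\{\phi:\tr\phi\in\E_j\}$ for $j=C,A$, and reject all other formulas. For a GCS, regularity is condition (B) of \cite[Proposition 2]{Bon19}. Our main result therefore reduces to that proposition when $\Sigma=\varnothing$.

\begin{proposition}\label{P:main}
Let $\Sigma$ be any of the eleven systems and let $\mathcal C$ be a GCS, finite or infinite. Then the following are equivalent:
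\begin{itemize}
\item[(A)] $\mathcal C$ is $\Sigma$-consistent;
\item[(B)] $\mathcal C$ is regular and its core satisfies $\Gamma(\Sigma)$.
\end{itemize}
\end{proposition}

In all examples below, $Z=\{0\}$, $\E_R=\{\varnothing\}$, $\E_A=\varnothing$ and $\E_C=\{\Omega\}\cup\D$, where no member of $\D$ contains $0$. We write $E\mapsto g(E)$ to list the core.

Consistency with a set of postulates is more than consistency with each of them. The core $\{1,2\}\mapsto\{1,2\}$, $\{2,3\}\mapsto\{2,3\}$, $\{1,3\}\mapsto\{1\}$ satisfies $\Gamma(\ps7)$ and $\Gamma(\ps8)$, but not $\Gamma(\ps7,\ps8)$.

Also, for infinite $\Omega$, consistency is weaker than the existence of a lifting to all subsets of $\Omega$ in the sense of \cite{CGW17}. The core $\{i,i+1\}\mapsto\{i+1\}$, for $i\geq1$, satisfies every condition in the table. Yet a total choice function that extends it and has Chernoff's property (the set version of $\ps7$) could choose nothing from $\{1,2,\dots\}$.

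\medskip
So far the credibility partition has been unrelated to the revision function. Order the three \emph{grades} by rejected $<$ allowable $<$ credible. Say that a partition \emph{respects} $B^*_K$ if the grade of $\psi$ is at least the grade of $\phi$ whenever $\neg\psi\notin B^*_K(\phi)$. For $\Sigma=\{\ps7,\ps8\}$ this is the requirement that singles out the sphere-based operators in \cite[Theorem 1]{GFR23}. For a total pre-order $\succsim$, let $\best(E)=\{\omega\in E:\omega\succsim\omega'\text{ for all }\omega'\in E\}$.

\begin{proposition}\label{P:graded}
Let $\Sigma$ be a cumulative system and let $\mathcal C$ be a GCS. Then the following are equivalent:
\begin{itemize}
\item[(A)] every valuation belongs to a model in which $B_{K,\Psi}$ is the restriction of the filtering of a $\Sigma$-function, based on $K$, that the partition respects;
\item[(B)] $\mathcal C$ is $\Sigma$-consistent and has the property

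\textup{(M)}\quad if $E\in\E_C\cup\E_A$, $F\in\E$ and $g(E)\cap F\neq\varnothing$, then the grade of $F$ is at least that of $E$.
\end{itemize}
For $\Sigma=\{\ps7,\ps8\}$ they are also equivalent to:
\begin{itemize}
\item[(C)] there are a total pre-order on $\Omega$ and a division of $\Omega$ into sets $\Omega_C,\Omega_A,\Omega_R$, the last two possibly empty, such that:
\begin{enumerate}
\item each state in one of these sets is strictly above each state in the later ones;
\item an event $E\in\E$ is credible if it meets $\Omega_C$, allowable if it meets $\Omega_A$ but not $\Omega_C$, and rejected otherwise;
\item in these three cases $f(E)$ is $\best(E)$, $\best(\Omega)\cup\best(E)$ and $\best(\Omega)$, respectively.
\end{enumerate}
\end{itemize}
\end{proposition}
Statement (C) is a representation by degrees of implausibility, of the kind considered in \cite{Bon22}. Here both the order and the division of the states are derived from the data, for arbitrary $\Omega$.

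We next ask how simple the conditions can be. Call $\Sigma$ \emph{$k$-local} if a GCS is $\Sigma$-consistent whenever all its substructures obtained by keeping $\Omega$, $\varnothing$ and at most $k$ other events are $\Sigma$-consistent. The basic system is $1$-local.

\begin{proposition}\label{P:sharp}
\leavevmode
\begin{enumerate}
\item The systems $\{\ps{7c}\}$, $\{\ps{7c},\ps{8c}\}$, $\{\ps8\}$ and $\{\ps{7c},\ps8\}$ are $2$-local but not $1$-local. The systems $\{\ps{8c}\}$, $\{\ps L\}$ and the four that contain $\ps7$ are not $k$-local for any $k$.
\item For $\{\ps L\}$ and for the systems that contain $\ps7$, the implication from (A) to (B) in Proposition~\ref{P:main} fails in every language with finitely many atoms.
\item For each system other than $\{\ps{8c}\}$, consistency of an explicitly listed finite GCS can be decided in polynomial time.
\end{enumerate}
\end{proposition}
We have not determined the complexity for $\{\ps{8c}\}$, nor have we treated $\ps{8d}$ in the absence of $\ps7$.

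\section{Partial plausibility orders}

Katsuno and Mendelzon \cite{KM91} weakened AGM revision in another way, by replacing the total pre-order with a partial order. Call a basic AGM function $B^*_K$ \emph{order-based} if there is a strict partial order on $W$ such that, for every $\phi$, we have $B^*_K(\phi)=\Th(\max\Mod(\phi))$ and each non-maximal member of $\Mod(\phi)$ lies below a maximal one. A GCS is \emph{order-consistent} if, in every model, $B_{K,\Psi}$ is the restriction of the filtering of an order-based function based on $K$.

In contrast with the total case, it is not enough for $g$ to be rationalized by an order on the states. The core
\[
\{1,2,3\}\mapsto\{2,3\},\qquad\{1,2,4\}\mapsto\{1,4\},\qquad\{1,2,3,4\}\mapsto\{3,4\}
\]
is rationalized by $3\succ1$, $4\succ2$. Take a valuation that separates all states except $1$ and $2$. Their common world must be maximal in the first two events, and so in their union, which contradicts the third observation. The right condition has to allow for every way of merging states.

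\begin{proposition}\label{P:order}
Let $\mathcal C$ be a GCS with $\Omega$ finite. Then the following are equivalent:
\begin{itemize}
\item[(A)] $\mathcal C$ is order-consistent;
\item[(B)] $\mathcal C$ is regular, and every partition of $\Omega$ admits a strict partial order on its cells with this property: whenever $E\in\D$ is a union of cells, the maximal cells among those contained in $E$ are exactly the cells that meet $g(E)$.
\end{itemize}
Deciding whether an explicitly listed finite GCS is order-consistent is $\Pi^p_2$-complete, even if no event is allowable.
\end{proposition}
Rationalizability by a single partial order belongs to NP; see \cite{Dem11} for the NP-completeness of the related problem of Pareto rationalizability. Proposition~\ref{P:order} shows that, unless the polynomial hierarchy collapses, order-consistency cannot be characterized by the existence of any polynomial-size structure that can be checked in polynomial time.

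\appendix
\section{Proofs}

\subsection{Choice functions}

A \emph{choice function} on a field $\A$ of subsets of $X$ is a map $c:\A\to2^X$ such that $c(G)\subseteq G$, and $c(G)\neq\varnothing$ whenever $G\neq\varnothing$. We give the following properties the names of the postulates.
\begin{center}
\begin{tabular}{ll}
$\ps7$&if $H\subseteq G$ then $c(G)\cap H\subseteq c(H)$;\\
$\ps8$&if $H\subseteq G$ and $c(G)\cap H\neq\varnothing$ then $c(H)\subseteq c(G)$;\\
$\ps{7c}$&if $c(G)\subseteq H\subseteq G$ then $c(G)\subseteq c(H)$;\\
$\ps{8c}$&if $c(G)\subseteq H\subseteq G$ then $c(H)\subseteq c(G)$;\\
$\ps{8d}$&$c(G)\subseteq c(G\cup H)$ or $c(H)\subseteq c(G\cup H)$;\\
$\ps L$&if $c(G_i)\subseteq G_{i+1}$ along a cycle, then all the $c(G_i)$ coincide.
\end{tabular}
\end{center}
Clearly $\ps7$ implies $\ps{7c}$, $\ps8$ implies $\ps{8c}$, and $\ps L$ implies both $\ps{7c}$ and $\ps{8c}$. Moreover $\ps{8d}$ implies $\ps{8c}$: if $c(G)\subseteq H\subsetneq G$, then $c(G\setminus H)\not\subseteq c(G)$, and so $c(H)\subseteq c(G)$. The identity map has all six properties, as does the map that picks the greatest element in a finite linear order.

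\begin{lemma}\label{L:dict}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ carry a valuation under which every consistent formula is true somewhere, and let $\varnothing\neq Z\subseteq X$. Let $c$ be a choice function on $2^X$ that satisfies $\Sigma$ and has $c(G)=G\cap Z$ whenever $G\cap Z\neq\varnothing$. Then $B(\phi)=\Th(c(\tr\phi))$ is a $\Sigma$-function based on $\Th(Z)$.
\item[(b)] Let $\A$ be a finite field of sets or the field $\{\Mod(\phi):\phi\in\Phi\}$. Let $s:\A\to\Phi$ preserve the Boolean operations up to equivalence, with $s(G)$ consistent for $G\neq\varnothing$. Let $B$ be a $\Sigma$-function and put $c(G)=\bigcap\{H\in\A:s(H)\in B(s(G))\}$. Then $c$ is a choice function that satisfies $\Sigma$, and for $G,H\in\A$,
\begin{equation}\label{test}
c(G)\subseteq H\iff s(H)\in B(s(G)).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) AGM1, AGM2, AGM5 and AGM6 are immediate. For any $Y\subseteq X$ we have $[\Th(Y)\cup\{\psi\}]^{PL}=\Th(Y\cap\tr\psi)$, which gives AGM3 and AGM4. Put $G=\tr\phi$ and $H=\tr{\phi\wedge\psi}$. Then $\psi\in B(\phi)$ means $c(G)\subseteq H$, and $\neg\psi\notin B(\phi)$ means $c(G)\cap H\neq\varnothing$. Also $[B(\phi)\cup\{\psi\}]^{PL}=\Th(c(G)\cap H)$. Since $\Th$ reverses inclusions, each property of $c$ yields the postulate with the same name.

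(b) The sets $H$ with $s(H)\in B(s(G))$ form a filter in $\A$. It contains $G$, and it is proper if $G\neq\varnothing$. Finiteness, or the compactness of propositional logic, now gives \eqref{test} and shows that $c$ is a choice function. If $B(s(G))\subseteq B(s(G'))$ then $c(G')\subseteq c(G)$. Together with \eqref{test}, this transfers $\ps{7c}$, $\ps{8c}$, $\ps8$ and $\ps L$ from $B$ to $c$.

For $\ps7$, let $H\subseteq G$ and $c(H)\subseteq J\in\A$. Then $s(J)\in B(s(G)\wedge s(H))$, so $(s(H)\to s(J))\in B(s(G))$, that is, $c(G)\cap H\subseteq J$. Now intersect over all such $J$.

If $\ps{8d}$ fails for $c$ at $G,H$, there are $J,J'\in\A$ containing $c(G\cup H)$ with $c(G)\not\subseteq J$ and $c(H)\not\subseteq J'$. Then $s(J\cap J')$ belongs to $B(s(G)\vee s(H))$, but to neither $B(s(G))$ nor $B(s(H))$. So $\ps{8d}$ fails for $B$.
\end{proof}

\begin{lemma}\label{L:nec}
Let $c$ be a choice function on a field $\A$ that satisfies $\Sigma$, and suppose that each value of $c$ is an intersection of members of $\A$. If $\D\subseteq\A\setminus\{\varnothing\}$ and $g$ is the restriction of $c$ to $\D$, then $(\D,g)$ satisfies $\Gamma(\Sigma)$.
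\end{lemma}

\begin{proof}
The cases $\varnothing$, $\{\ps{7c}\}$ and $\{\ps L\}$ are immediate.

\emph{Case $\{\ps{7c},\ps{8c}\}$.} The hypothesis of the condition gives $g(E)=c(E\cap F)=g(F)$.

\emph{Case $\{\ps{8c}\}$.} We show by induction that every linked pair $(I,J)$ has $J\in\A$ and $\varnothing\neq c(J)\subseteq I\subseteq J$. This holds for the pairs $(g(E),E)$. In the inductive step $c(J)\subseteq J\cap J'\subseteq J$, so $J\cap J'\neq\varnothing$ and $c(J\cap J')\subseteq c(J)\subseteq I$. Symmetrically, $c(J\cap J')\subseteq I'$. Finally, if $I\subseteq E\subseteq J$, then $\ps{8c}$ gives $g(E)\subseteq c(J)\subseteq I$.

\emph{Cases $\{\ps8\}$ and $\{\ps{7c},\ps8\}$.} Clause (ii) is an instance of $\ps8$. Suppose that (i) fails, with $x\in g(E)\cap r(F)$ and $y\in g(F)\cap r(E)$. Since $g(E)$ and $g(F)$ are intersections of members of $\A$, there are $M,N\in\A$ with $x\in M\subseteq E\cap r(F)$ and $y\in N\subseteq F\cap r(E)$. The set $G=M\cup N\subseteq E\cap F$ meets both $g(E)$ and $g(F)$, so $c(G)\subseteq g(E)\cap g(F)$. But this last set is disjoint from $G$, a contradiction. Under the hypothesis of (iii), $\ps{7c}$ gives $g(F)\subseteq c(E\cap F)$ and $\ps8$ gives $c(E\cap F)\subseteq g(E)$.

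In the remaining cases $c$ satisfies $\ps7$. Put $U=\bigcup\cS$. Then $c(U)\cap E\subseteq g(E)$ for each $E\in\cS$, and so
\begin{equation}\label{top}
\varnothing\neq c(U)\subseteq T(\cS).
\end{equation}

\emph{Case $\{\ps7\}$.} The first clause follows from \eqref{top}, and the second is an instance of $\ps7$.

\emph{Case $\{\ps7,\ps{8c}\}$.} If $E\in\cS$ and $T(\cS)\subseteq E$, then $c(U)\subseteq E\subseteq U$. Hence $g(E)\subseteq c(U)\subseteq T(\cS)\subseteq E\setminus r(E)=g(E)$.

\emph{Case $\{\ps7,\ps{8d}\}$.} Let $\cS'=\{E\in\cS:g(E)\not\subseteq T(\cS)\}$ and $U'=\bigcup\cS'$. Suppose that $T(\cS)\subseteq U'$. Then $\cS'\neq\varnothing$, and $\ps{8c}$ and \eqref{top} give $c(U')\subseteq c(U)\subseteq T(\cS)$. By repeated use of $\ps{8d}$, some $E\in\cS'$ has $g(E)\subseteq c(U')$. This contradicts the definition of $\cS'$.

\emph{Case $\{\ps7,\ps8\}$.} Let $U$ be the union of the cycle. If $c(U)$ meets $E_i$, then $g(E_i)=c(U)\cap E_i$, and so $c(U)$ meets $E_{i+1}$. As $c(U)$ meets some $E_i$, we get $g(E_i)=c(U)\cap E_i$ for all $i$. The conclusion follows.
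\end{proof}

We use the theorem of Richter \cite{Ric66} in the following form. \emph{On an arbitrary set $X$, the pair $(\D,g)$ satisfies $\Gamma(\ps7,\ps8)$ if and only if some total pre-order on $X$ has $g(E)=\best(E)$ for all $E\in\D$.} Richter states the condition for states: if $x\in g(E)$, $y\in E$, and there is a chain $y=z_0,\dots,z_m=x$ with $z_{l-1}\in g(F_l)$ and $z_l\in F_l$, then $y\in g(E)$. This is our condition for the cycle $E,F_m,\dots,F_1$.

\begin{lemma}\label{L:fin}
If $X$ is finite and $(\D,g)$ satisfies $\Gamma(\Sigma)$, then $g$ extends to a choice function on $2^X$ that satisfies $\Sigma$.
\end{lemma}

\begin{proof}
Put $c(\varnothing)=\varnothing$. The six properties hold trivially when one of the sets involved is empty, so we consider only non-empty sets.

\emph{Cases $\varnothing$ and $\{\ps{7c}\}$.} Let $c$ be $g$ on $\D$ and the identity elsewhere. Let $c(G)\subseteq H\subseteq G$. If $G\notin\D$ then $H=G$. If $H\notin\D$ then $c(H)=H\supseteq c(G)$. Otherwise $\Gamma(\ps{7c})$ applies.

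\emph{Cases $\{\ps{7c},\ps{8c}\}$ and $\{\ps L\}$.} Say that $E\in\D$ \emph{covers} $G$ if $g(E)\subseteq G\subseteq E$. Put $c(G)=g(E)$ if $E$ covers $G$, and $c(G)=G$ if $G$ is not covered. Either condition makes $c$ well defined, and $c$ extends $g$. If $c(G)\subseteq H\subseteq G$, then $H=G$ or a single event covers both sets. So $c(H)=c(G)$.

Now assume $\Gamma(\ps L)$ and let $c(G_i)\subseteq G_{i+1}$ along a cycle. If no term is covered, all terms are equal. Otherwise choose an event $E_i$ covering each covered $G_i$. If $G_j$ is the next covered term after $G_i$, then
\[
g(E_i)\subseteq G_{i+1}\subseteq\dots\subseteq G_j\subseteq E_j.
\]
By $\Gamma(\ps L)$ all the sets $g(E_i)$ coincide. The display then shows that $E_j$ covers each of $G_{i+1},\dots,G_j$. So $c$ is constant on the cycle.

\emph{Case $\{\ps{8c}\}$.} Say that a linked pair $(I,J)$ \emph{surrounds} $G$ if $I\subseteq G\subseteq J$. If $(I,J)$ and $(I',J')$ surround $G$, then $(I\cap I',J\cap J')$ is linked and surrounds $G$. So if some pair surrounds $G$, there is one with a least first component; let $c(G)$ be that component, which is non-empty. Otherwise put $c(G)=G$. For $E\in\D$, the pair $(g(E),E)$ surrounds $E$, and every surrounding pair has $g(E)\subseteq I$. Hence $c(E)=g(E)$. If $c(G)\subseteq H\subsetneq G$, the pair that defines $c(G)$ also surrounds $H$, so $c(H)\subseteq c(G)$.

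\emph{Case $\{\ps8\}$.} Let $\D(G)=\{E\in\D:G\subseteq E,\ g(E)\cap G\neq\varnothing\}$ and
\[
d(G)=\{x\in G:x\in g(E)\text{ for all }E\in\D(G)\}.
\]
By (i), the non-empty sets $g(E)\cap G$ with $E\in\D(G)$ form a chain under inclusion. Hence $d(G)\neq\varnothing$. For $F\in\D$ we have $F\in\D(F)$, and (ii) gives $d(F)=g(F)$. If $H\subseteq G$ meets $d(G)$, then $\D(G)\subseteq\D(H)$, so $d(H)\subseteq d(G)$. Take $c=d$.

\emph{Case $\{\ps{7c},\ps8\}$.} Clause (iii) implies (ii), so the function $d$ just constructed satisfies $\ps8$ and extends $g$. Let $c(G)$ be the eventual value of the decreasing sequence $G,d(G),d^2(G),\dots$. By (iii), $d(g(F))=g(F)$ for $F\in\D$, so $c$ extends $g$.

To prove $\ps8$ for $c$, let $H\subseteq G$ and $x\in H\cap c(G)$. We show by induction that $d^k(H)\subseteq d^k(G)$. Given this inclusion for $k$, property $\ps8$ for $d$ gives it for $k+1$, provided that $d^k(H)$ meets $d^{k+1}(G)$. Suppose that it does not, and pick $y\in d^k(H)$. Then $x\in d^{k+1}(G)$ and $y\in d^k(G)\setminus d^{k+1}(G)$, so $d(\{x,y\})=\{x\}$ by $\ps8$. On the other hand $x\notin d^k(H)$, so $x\in d^j(H)\setminus d^{j+1}(H)$ for some $j<k$, while $y\in d^{j+1}(H)$. This gives $d(\{x,y\})=\{y\}$, a contradiction. Hence $c(H)\subseteq c(G)$.

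To prove $\ps{7c}$, let $c(G)\subseteq H\subseteq G$. By $\ps8$, $c(H)\subseteq c(G)$. So $c(G)$ is a subset of $H$ that meets $c(H)$, and $\ps8$ gives $c(G)=c(c(G))\subseteq c(H)$.

In the next three cases we define $c(G)=G\setminus r(\cS_G)$, where $\cS_G\subseteq\D$ increases with $G$. Any such $c$ satisfies $\ps7$.

\emph{Case $\{\ps7\}$} (as in \cite{CGW17}). Let $\cS_G=\{E\in\D:E\subseteq G\}$. Then $c(G)=G$ if $\cS_G$ is empty, and otherwise $c(G)\supseteq T(\cS_G)\neq\varnothing$. The second clause of $\Gamma(\ps7)$ gives $c(E)=g(E)$ on $\D$.

\emph{Case $\{\ps7,\ps{8c}\}$.} We have $T(\varnothing)=\varnothing$ and $T(\cS\cup\cS')\subseteq T(\cS)\cup T(\cS')$. Hence there is a largest family $\cS_G\subseteq\D$ with $T(\cS_G)\subseteq G$, and $T(\cS_G)\subseteq c(G)$. The condition rules out $T(\cS)=\varnothing$ for non-empty $\cS$, so $c(G)\neq\varnothing$ as in the previous case. For $E\in\D$ we have $T(\{E\})=g(E)$, so $E\in\cS_E$. The condition then gives $c(E)=T(\cS_E)=g(E)$. If $c(G)\subseteq H\subseteq G$, then $T(\cS_G)\subseteq H$. Thus $\cS_G\subseteq\cS_H$, and $c(H)\subseteq c(G)$.

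\emph{Case $\{\ps7,\ps{8d}\}$.} Let $\cS^1=\D$. While $\cS^i\neq\varnothing$, use the condition to choose $y_i\in T(\cS^i)$ such that every $E\in\cS^i$ containing $y_i$ has $g(E)\subseteq T(\cS^i)$, and put $\cS^{i+1}=\{E\in\cS^i:y_i\notin E\}$. Each step removes an event, so $\cS^{m+1}=\varnothing$ for some $m$. Let $i(G)$ be the least $i$ with $y_i\in G$, or $m+1$ if there is none. Put $\cS_G=\cS^{i(G)}$.

Then $c(G)$ contains $y_{i(G)}$ or equals $G$. An event $E\in\D$ belongs to $\cS_E$ and contains $y_{i(E)}$. So $g(E)\subseteq T(\cS_E)$, and therefore $c(E)=g(E)$. Finally, if $i(G)\leq i(H)$, then $i(G\cup H)=i(G)$, and so $c(G)\subseteq c(G\cup H)$.

\emph{Case $\{\ps7,\ps8\}$.} Take $c=\best$ for the pre-order given by Richter's theorem.
\end{proof}

The next lemma passes from finite sets to arbitrary ones. It holds also when there are finitely many atoms.

\begin{lemma}\label{L:lim}
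Let $X$ carry a valuation and be the disjoint union of \emph{layers} $Z_0,\dots,Z_k$, with $Z_0\neq\varnothing$. Let $(\D,g)$ satisfy $\Gamma(\Sigma)$. Suppose that each $E\in\D$ is disjoint from $Z_0$, and that $g(E)$ lies in the first layer that $E$ meets. If $k=1$ or $\Sigma$ is cumulative, then there is a $\Sigma$-function $B^*$ based on $K=\Th(Z_0)$ such that:
\begin{enumerate}
\item[(a)] $B^*(\phi)=\Th(g(\tr\phi))$ whenever $\tr\phi\in\D$;
\item[(b)] if $Z_j$ is the first layer that $\tr\phi$ meets and $\tr\psi\cap Z_j=\varnothing$, then $\neg\psi\in B^*(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate $\Phi$ as $\phi_1,\phi_2,\dots$ and fix $n$. Let $\D_n=\D\cap\{\tr{\phi_1},\dots,\tr{\phi_n}\}$. Let $\A_n$ be the finite field generated by the layers, the sets $\tr{\phi_i}$ with $i\leq n$, and the sets $g(E)$ with $E\in\D_n$. Form $X_n\subseteq X$ by choosing one point from each cell (minimal non-empty member) of $\A_n$. The map $G\mapsto G\cap X_n$ is a Boolean isomorphism from $\A_n$ onto $2^{X_n}$. The condition $\Gamma(\Sigma)$ is inherited by subfamilies and preserved by Boolean isomorphisms. So Lemma~\ref{L:fin} gives a choice function $c$ on $2^{X_n}$ that satisfies $\Sigma$ and has $c(E\cap X_n)=g(E)\cap X_n$ for $E\in\D_n$.

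Let $Y$ be the disjoint union of $X_n$ and $W$, with the valuations that they carry. Its layers are $Y_j=Z_j\cap X_n$ for $j\leq k$, and $Y_{k+1}=W$. For non-empty $G\subseteq Y$, let $j=j(G)$ be the index of the first layer that $G$ meets, and put
\[
c'(G)=\begin{cases}c(G\cap Y_j)&\text{if }1\leq j\leq k,\\G\cap Y_j&\text{if }j=0\text{ or }j=k+1.\end{cases}
\]
Put $c'(\varnothing)=\varnothing$. Then $c'$ satisfies $\Sigma$, for the following reasons.
\begin{itemize}
\item Let $H\subseteq G$. If $H$ meets $c'(G)$, then $j(H)=j(G)$, and $\ps7,\ps8,\ps{7c},\ps{8c}$ reduce to the same properties within one layer. If it does not, they hold trivially.
\item For $\ps{8d}$: if $j(G)<j(H)$ then $c'(G\cup H)=c'(G)$, and if $j(G)=j(H)$ we are again within one layer.
\item For $\ps L$: $c'(G_i)\subseteq G_{i+1}$ implies $j(G_{i+1})\leq j(G_i)$, so $j$ is constant on the cycle.
\end{itemize}
By Lemma~\ref{L:dict}(a), $c'$ defines a $\Sigma$-function $B_n$ based on $K_n=\Th(Y_0)$.

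Let $i\leq n$ and $E=\tr{\phi_i}\in\D$, and let $Z_j$ be the first layer that $E$ meets. Then
\[
B_n(\phi_i)=\Th\big(c(E\cap Y_j)\big)=\Th\big(g(E)\cap X_n\big).
\]
The second equality holds for $k=1$ because then $E\subseteq Z_1$. It holds for cumulative $\Sigma$ by $\ps{7c}$ and $\ps{8c}$, because $g(E)\subseteq E\cap Z_j\subseteq E$. Consequently, for fixed $\phi,\psi,\chi$ and all large $n$:
\begin{itemize}
\item $\chi\in K_n$ if and only if $\chi\in K$;
\item if $\tr\phi\in\D$, then $\chi\in B_n(\phi)$ if and only if $g(\tr\phi)\subseteq\tr\chi$;
\item if $\phi$ and $\psi$ are as in (b), then $\neg\psi\in B_n(\phi)$.
\end{itemize}

As $\Phi\times\Phi$ is countable, a diagonal argument gives a subsequence along which the truth value of each statement ``$\chi\in B_n(\phi)$'' is eventually constant. Define $B^*$ by these eventual values. Then (a) and (b) hold.

Each postulate is a conjunction of truth-functional constraints, each of which involves finitely many statements ``$\chi\in B(\phi)$'' and ``$\chi\in K$''. For AGM1 this is because deductions are finite, and AGM5 says that $\bot\in B(\phi)$ exactly for contradictory $\phi$. For AGM3, AGM4, $\ps7$ and $\ps8$, use the fact that $\chi\in[\Delta\cup\{\psi\}]^{PL}$ is equivalent to $(\psi\to\chi)\in\Delta$ when $\Delta$ is deductively closed. The other cases are evident. Such constraints survive the passage to eventual values, so $B^*$ is a $\Sigma$-function based on $K$.
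\end{proof}

We shall also use the following observation. Let a regular record on $X$ be given, together with a valuation, and let $B^*$ be a basic AGM function based on $K=\Th(Z)$ that satisfies (a) of Lemma~\ref{L:lim} for the core. Then:
\begin{quote}
$(\dagger)$\quad If $\tr\phi\in\E_j$ and $\phi\in\Phi_j$, the filtering of $B^*$ takes the value $\Th(f(\tr\phi))$ at $\phi$.
\end{quote}
This is clear for $j=R$. For $j=C,A$ put $E=\tr\phi$. We have $B^*(\phi)=\Th(g(E))$, by (a) if $E\in\D$, and by AGM3, AGM4 and regularity if $E$ meets $Z$. It remains to note that $\Th(Z\cup g(E))=K\cap\Th(g(E))$.

\subsection{Proof of Proposition \ref{P:syn}}

(A) $\Rightarrow$ (B). Let $B^*$ be the $\Sigma$-function. Apply Lemma~\ref{L:dict}(b) to the field of the sets $\Mod(\phi)$, with $s(G)$ any formula whose set of models is $G$. This gives $c(\Mod(\phi))=\Mod(B^*(\phi))$. By AGM3 and AGM4, $c(E)=E\cap Z$ when $E$ meets $Z$. For deductively closed $\Delta,\Delta'$ we have $\Mod(\Delta\cap\Delta')=\Mod(\Delta)\cup\Mod(\Delta')$. So by \eqref{filter}, $f(E)$ is $c(E)$, $Z\cup c(E)$ or $Z$ according as $E$ is credible, allowable or rejected. In the first two cases $g(E)=c(E)$, since $E\cap Z\subseteq c(E)\subseteq E$. Hence the record is regular, and Lemma~\ref{L:nec} gives $\Gamma(\Sigma)$.

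(B) $\Rightarrow$ (A). Apply Lemma~\ref{L:lim} to $X=W$, with layers $Z$ and $W\setminus Z$. Then use $(\dagger)$ and the fact that $\Th(\Mod(\Delta))=\Delta$ for deductively closed $\Delta$. \qed

\subsection{Proof of Proposition \ref{P:main}}

(B) $\Rightarrow$ (A). Given a model, apply Lemma~\ref{L:lim} with layers $Z$ and $\Omega\setminus Z$, and then $(\dagger)$.

(A) $\Rightarrow$ (B). A failure of regularity or of $\Gamma(\Sigma)$ involves finitely many events. So it suffices to verify (B) on an arbitrary finite $\mathcal F\subseteq\E$. Let $\A$ be the finite field generated by $Z$ and the sets $E$ and $f(E)$ with $E\in\mathcal F$, and let $G_1,\dots,G_m$ be its cells. Choose distinct atoms $p_1,\dots,p_m$ and a valuation with $\tr{p_i}=G_i$. Put
\[
\sigma_i=\neg p_1\wedge\dots\wedge\neg p_{i-1}\wedge p_i\quad(i<m),\qquad\sigma_m=\neg p_1\wedge\dots\wedge\neg p_{m-1}.
\]
These formulas are consistent, pairwise incompatible and jointly exhaustive, and $\tr{\sigma_i}=G_i$. Hence $s(G)=\bigvee\{\sigma_i:G_i\subseteq G\}$ is as required in Lemma~\ref{L:dict}(b), and $\tr{s(G)}=G$.

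Take a model with this valuation and a $\Sigma$-function $B^*$ whose filtering extends $B_{K,\Psi}$. Let $c:\A\to\A$ be given by Lemma~\ref{L:dict}(b). For $H\in\A$, we have $s(H)\in K$ if and only if $Z\subseteq H$. So AGM3, AGM4 and \eqref{test} give $c(G)=G\cap Z$ whenever $G$ meets $Z$.

For $E\in\mathcal F$ and $H\in\A$, the inclusion $f(E)\subseteq H$ holds if and only if $s(H)\in B^\circ_K(s(E))$. By \eqref{filter} and \eqref{test}, this means $c(E)\subseteq H$ if $E$ is credible, and $Z\cup c(E)\subseteq H$ if $E$ is allowable. All these sets belong to $\A$. Hence $f(E)=c(E)$ in the first case and $f(E)=Z\cup c(E)$ in the second, and $g(E)=c(E)$ in both. This gives regularity on $\mathcal F$, and Lemma~\ref{L:nec} gives $\Gamma(\Sigma)$ on $\D\cap\mathcal F$. \qed

\subsection{Proof of Proposition \ref{P:graded}}

(A) $\Rightarrow$ (B). The proof just given uses only one model for each valuation. So (A) implies regularity and $\Gamma(\Sigma)$, and hence $\Sigma$-consistency. For (M), run that proof with $\mathcal F=\{E,F\}$. As $c(E)=g(E)$ meets $F$, we have $\neg s(F)\notin B^*(s(E))$. The formulas $s(E)$ and $s(F)$ have the grades of $E$ and $F$, and the partition respects $B^*$. This gives (M).

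(B) $\Rightarrow$ (A). Put
\[
\Omega_C=\bigcup_{E\in\E_C}g(E),\qquad\Omega_A=\bigcup_{E\in\E_A}g(E),\qquad\Omega_R=\Omega\setminus(\Omega_C\cup\Omega_A).
\]
Note that $Z=g(\Omega)\subseteq\Omega_C$. By (M), an allowable event misses $\Omega_C$, and a rejected event misses $\Omega_C\cup\Omega_A$. Thus the three sets are disjoint and clause 2 of (C) holds. Moreover, the layers
\[
Z,\qquad\Omega_C\setminus Z,\qquad\Omega_A,\qquad\Omega_R
\]
meet the hypotheses of Lemma~\ref{L:lim}.

Given a valuation, call $\phi$ credible if $\tr\phi$ meets $\Omega_C$, allowable if $\tr\phi$ meets $\Omega_A$ but not $\Omega_C$, and rejected otherwise. This defines a model. Let $B^*$ be given by Lemma~\ref{L:lim}. By $(\dagger)$, its filtering extends $B_{K,\Psi}$. If $\psi$ has a lower grade than $\phi$, then $\tr\psi$ misses the first layer that $\tr\phi$ meets. So $\neg\psi\in B^*(\phi)$ by Lemma~\ref{L:lim}(b), and the partition respects $B^*$.

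Now let $\Sigma=\{\ps7,\ps8\}$.

(B) $\Rightarrow$ (C). Take the total pre-order on $\Omega$ that Richter's theorem provides for the core. Define a new one by ranking the four layers in the order displayed, making all states of $Z$ equivalent, and keeping the old pre-order within each other layer. Then $\best(\Omega)=Z$, and $\best(E)=E\cap Z$ if $E$ meets $Z$. For $E\in\D$ we still have $\best(E)=g(E)$, because $g(E)$ lies in the first layer that $E$ meets. Regularity now gives clause 3.

(C) $\Rightarrow$ (B). Here $Z=\best(\Omega)\subseteq\Omega_C$, and $g(E)=\best(E)$ for $E\in\E_C\cup\E_A$. So $\mathcal C$ is regular, and Richter's theorem gives $\Gamma(\ps7,\ps8)$. Property (M) holds because $g(E)\subseteq\Omega_C$ for credible $E$ and $g(E)\subseteq\Omega_A$ for allowable $E$. \qed

\subsection{Proof of Proposition \ref{P:sharp}}

(1) The conditions for the first four systems involve two events, so these systems are $2$-local. The core $\{1,2,3\}\mapsto\{1\}$, $\{1,2\}\mapsto\{2\}$ violates all four conditions, while each of its events alone satisfies them.

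For $n\geq3$, consider the core $E_i=\{i,i+1\}\mapsto\{i\}$ on $\{1,\dots,n\}$, where $n+1$ is read as $1$. It has $T(\D)=\varnothing$, and $g(E_i)\subseteq E_{i-1}$ for all $i$. So the GCS is consistent neither with $\ps7$ nor with $\ps L$. If any event is deleted, the rest is rationalized by a linear order, and by Lemma~\ref{L:nec} it satisfies every $\Gamma(\Sigma)$. Hence $\{\ps L\}$ and the systems that contain $\ps7$ are not $(n-1)$-local.

For $\{\ps{8c}\}$, let $N=\{1,\dots,n\}$ with $n\geq2$, and take the core $E_i=N\cup\{n+i\}\mapsto N\setminus\{i\}$ for $i\in N$. The linked pairs of a subfamily $\{E_i:i\in M\}$ are the pairs $(g(E_i),E_i)$ with $i\in M$, and the pairs $(N\setminus M',N)$ with $M'\subseteq M$ and $|M'|\geq2$. No event is contained in $N$ or in another event. So $\Gamma(\ps{8c})$ fails exactly when $M=N$.

(2) Suppose that there are $m$ atoms, and take the cyclic core from (1) with $n>\max(2,2^m)$. It violates (B). Its events separate any two of the states $1,\dots,n$, so in each model some $E_i$ is not a truth set. Deleting that event does not change $B_{K,\Psi}$. The remaining core satisfies $\Gamma(\Sigma)$, so Lemma~\ref{L:lim} and $(\dagger)$ provide the extension. Thus (A) holds.

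(3) Regularity and the conditions on pairs of events can be checked directly. For $\Gamma(\ps L)$, draw an edge $E\to F$ when $g(E)\subseteq F$, and check that $g$ is constant on each strongly connected component. For $\Gamma(\ps7,\ps8)$, draw an edge when $g(E)\cap F\neq\varnothing$, and check that $g(E)\cap F\subseteq g(F)$ for each edge inside such a component.

The largest family $\cS_G$ with $T(\cS_G)\subseteq G$ is computed as follows. Start with $\cS=\D$ and, while there is some $y\in T(\cS)\setminus G$, delete all events that contain $y$. No member of $\cS_G$ is ever deleted, since otherwise $y\in T(\cS_G)\subseteq G$. The first clause of $\Gamma(\ps7)$ says that $\cS_\varnothing$ is empty.

The condition $\Gamma(\ps7,\ps{8c})$ holds if and only if $T(\cS_E)=g(E)$ for all $E\in\D$. Necessity follows from $E\in\cS_E$. For sufficiency, let $E\in\cS$ and $T(\cS)\subseteq E$. Then $\cS\subseteq\cS_E$, so $g(E)$ misses $r(\cS)$, and hence $T(\cS)=g(E)$.

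For $\Gamma(\ps7,\ps{8d})$, run the selection of $y_1,y_2,\dots$ from Lemma~\ref{L:fin}. If it gets stuck, the current family violates the condition. If it finishes, $g$ has an extension satisfying $\ps7$ and $\ps{8d}$, and the condition holds by Lemma~\ref{L:nec}. \qed

\subsection{Proof of Proposition \ref{P:order}}

A valuation assigns a world to each state, and the states with the same world form the cells of a partition of $\Omega$. We identify each cell with its world. Since $\Omega$ is finite, every partition arises in this way, and the truth sets are exactly the unions of cells. Note also that $\Mod(\Th(Y))=Y$ for every finite $Y\subseteq W$.

(A) $\Rightarrow$ (B). Regularity follows from Proposition~\ref{P:main}. Given a partition, take a model that induces it and an order-based $B^*$ whose filtering extends $B_{K,\Psi}$. Let $E=\tr\phi\in\D$. Whether $E$ is credible or allowable, \eqref{filter} and $\neg\phi\in K$ give
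\[
\Mod(B^*(\phi))=\Mod(\phi)\cap\Mod\big(\Th(f(E))\big),
\]
which is the set of cells that meet $g(E)$. The set $\max\Mod(\phi)$ is contained in this finite set and has the same theory, so the two sets are equal. Every other cell contained in $E$ lies below one of their members. The restriction of the order to the cells is therefore as required.

(B) $\Rightarrow$ (A). Given a model, order $W$ in three layers. At the top put the cells that meet $Z$, mutually incomparable. Next put the other cells, ordered as in (B). At the bottom put the remaining worlds, mutually incomparable. Each non-maximal member of any subset of $W$ lies below a maximal one, and $B^*(\phi)=\Th(\max\Mod(\phi))$ is a basic AGM function based on $K$. It satisfies (a) of Lemma~\ref{L:lim}, so $(\dagger)$ applies.

\medskip
\emph{Complexity.} The form of (B) places the problem in $\Pi^p_2$. For hardness we reduce from the $\Pi^p_2$-complete problem of deciding the truth of $\forall\bar x\,\exists\bar y\,\theta$, with $\theta$ in conjunctive normal form \cite{Wra76}. We may assume that the clauses are non-empty and that no variable occurs twice in a clause. Write $+$ and $-$ for the truth values.

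The states are: $0$; states $v^+,v^-,m_v$ for each variable $v$; a state $z_j$ for each clause $j$; and states $h_v,b_v,b'_v$ for each universal variable $v$. As in our examples, $Z=\{0\}$ and the core is credible, so the GCS is regular. Let $M_j=\{m_v:v\text{ occurs in clause }j\}$. For $v$ occurring in clause $j$, let $\epsilon(j,v)$ be the value of $v$ that falsifies its literal there. The core is:
\[
\begin{array}{lrcll}
A_v:&\{v^+,v^-,m_v\}&\mapsto&\{v^+,v^-\}&\text{for each variable }v;\\
C_j:&M_j\cup\{z_j\}&\mapsto&M_j&\text{for each clause }j;\\
N_{j,v}:&\{z_j,v^{\epsilon(j,v)}\}&\mapsto&\{z_j,v^{\epsilon(j,v)}\}&\text{for each }v\text{ in clause }j;\\
D_v:&\{m_v,h_v,b_v,b'_v\}&\mapsto&\{m_v,h_v\}&\text{for each universal }v;\\
P_v:&\{h_v,b_v,b'_v\}&\mapsto&\{h_v,b_v\}&\text{for each universal }v;\\
Q_v:&\{v^-,b_v,b'_v\}&\mapsto&\{v^-,b'_v\}&\text{for each universal }v;\\
S_v:&\{v^+,b_v\}&\mapsto&\{v^+,b_v\}&\text{for each universal }v.
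\end{array}
\]

\emph{If (B) holds, the sentence is true.} Let $\alpha$ assign values to the universal variables. Take the partition in which $\{b_v,b'_v\}$ is a cell when $\alpha(v)=+$, and all other cells are singletons. Every event of the core is a union of cells, except $S_v$ when $\alpha(v)=+$. Let $\succ$ be the order given by (B).

By $A_v$, each variable has $v^+\succ m_v$ or $v^-\succ m_v$. Let $v$ be universal and let $\beta$ be the cell of $b_v$. It is maximal in $P_v$ but not in $D_v$, so $m_v\succ\beta$. If $\alpha(v)=+$, then $\beta$ is maximal in $Q_v$, so $v^-\not\succ m_v$ by transitivity. If $\alpha(v)=-$, then $\beta$ is maximal in $S_v$, so $v^+\not\succ m_v$. In both cases $v^{\alpha(v)}\succ m_v$.

Extend $\alpha$ to the existential variables so that $v^{\alpha(v)}\succ m_v$ for every $v$. By $C_j$, some variable $v$ of clause $j$ has $m_v\succ z_j$, and hence $v^{\alpha(v)}\succ z_j$. By $N_{j,v}$ we get $\alpha(v)\neq\epsilon(j,v)$. So $\alpha$ satisfies every clause.

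\emph{If the sentence is true, (B) holds.} Take any partition of $\Omega$. For universal $v$, put $\alpha(v)=+$ exactly when $\{b_v,b'_v\}$ is a cell. Extend $\alpha$ to an assignment satisfying $\theta$, and choose in each clause $j$ a variable $v(j)$ whose literal is true. Let $>$ be the strict partial order on $\Omega$ generated by
\[
v^{\alpha(v)}>m_v\quad\text{for all }v,\qquad m_{v(j)}>z_j\quad\text{for all }j,
\]
and, for universal $v$, by
\[
m_v>b_v,\qquad m_v>b'_v\ \text{ if }\alpha(v)=+,\qquad h_v>b'_v\ \text{ if }\alpha(v)=-.
\]
The only states above $z_j$ are $m_{v(j)}$ and $v(j)^{\alpha(v(j))}$, and neither belongs to any $N_{j,v}$. Inspection of the table now shows that $\max_>E=g(E)$ for every $E\in\D$, except for $P_v$, $Q_v$ and $S_v$ when $\alpha(v)=+$. In that case $\{b_v,b'_v\}$ is a cell, so $S_v$ is not a union of cells. All states of $P_v$ and of $Q_v$ are then maximal in those events, and $g$ omits only one of $b_v,b'_v$ from each. Thus, whenever $E\in\D$ is a union of cells, the sets $\max_>E$ and $g(E)$ meet the same cells.

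For cells $Y,Y'$, put $Y\succ Y'$ if every member of $Y'$ is $>$-below some member of $Y$. This relation is transitive, and it is irreflexive because cells are finite. Let $E\in\D$ be a union of cells and let $Y'\subseteq E$ be a cell. If $Y'$ meets $\max_>E$, then no cell contained in $E$ is above it.

Suppose instead that $Y'\subseteq E\setminus\max_>E$. The latter set has at most one element, unless $E=D_v$ for some $v$, when it is $\{b_v,b'_v\}$. If $Y'$ is a singleton, some state of $E$ is above its element, and the cell of that state is above $Y'$. If $Y'=\{b_v,b'_v\}$, then $\alpha(v)=+$, and the cell of $m_v$ is above $Y'$. Hence the maximal cells in $E$ are exactly those that meet $g(E)$, as (B) requires. \qed

\end{document}
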